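# Evaluation of the minimax matching noise without model assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching noise is the distance between the law of a genuine record and the law of an imputed record, the latter averaged over the observed files. We determine, up to logarithmic factors, how small it can be made when the recipient and donor files are independent i.i.d. samples from the same arbitrary distribution. Noise is measured by the Kolmogorov–Smirnov distance over a given class of domains. With $n$ donors and a real imputed variable, the answer is $D(n)/n$, where $D(n)$ is a real-weight version of the combinatorial discrepancy of the class. The upper bound is attained by a new hot deck. For the joint distribution function with $d$ matching variables, the minimax noise lies between $(\log n)^{d-1}/n$ and $(\log n)^{d+5/2}/n$, up to constants depending on $d$. In contrast, every hot deck that selects donors from the matching variables alone has worst-case noise of order at least $n^{-1/d}$. For half-spaces in dimension $d\ge2$ the exact order is $n^{-1/2-1/(2d)}$.

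*Key words:* statistical matching, missing data, hot deck, balanced imputation, discrepancy.

## 1 Introduction

Consider a pair $(X,Z)$ with distribution $P$, where $X$ takes values in a Borel set $\mathcal X\subseteq\mathbb R^d$ and $Z$ is real. A recipient file A and a donor file B are independent i.i.d. samples from $P$, of sizes $n_A\ge1$ and $n=n_B\ge11$. The variable $Z$ is recorded only in B, so the data are

$$
(x_a)_{a\in A},\qquad (x_b,z_b)_{b\in B}. \tag{1}
$$

An imputation procedure is any randomized rule that produces values $\tilde z_a$, $a\in A$, from (1). Let $(X,\widetilde Z)$ be a record drawn at random from the completed file. The distance between its unconditional law and $P$ is the matching noise [17]. It is the systematic error incurred by a user who treats imputed records as genuine.

The matching noise of nearest neighbour methods was studied in [13]. Conti, Marella and Scanu [6] considered regression plus a random residual, gave a consistency result under a regression model, and compared several procedures by simulated Kolmogorov–Smirnov (KS) distances. Rates for the kNN hot deck under smoothness conditions are in [18]. The bias of matching is known to deteriorate with the dimension [1]. This work leaves open how small the noise of the best procedure is, and whether a model is needed to make it small.

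To state the question precisely, fix a class $\mathcal W$ of Borel functions $w:\mathcal X\to[0,1]$, typically indicators of domains. Throughout, $\mathcal W$ contains the constant 1 and some function that takes both values 0 and 1. For measurability, every member is assumed to be a pointwise limit of a sequence from a fixed countable subclass. Define

$$
KS_{\mathcal W}=\sup_{w\in\mathcal W,\;t}\big|E[w(X)I(\widetilde Z\le t)]-E[w(X)I(Z\le t)]\big|,\qquad
KS^*_{\mathcal W}=\inf_{\text{procedures}}\ \sup_P\ KS_{\mathcal W}. \tag{2}
$$

The supremum is over all distributions $P$. For the orthants $\{x:x\le y\}$, $y\in(-\infty,\infty]^d$, the quantity $KS_{\mathcal W}$ is the KS distance between the joint distribution functions of $(X,\widetilde Z)$ and $(X,Z)$. In this case we write simply $KS$ and $KS^*$.

The answer involves the quantities

$$
D(x_1,\dots,x_k)=\min_{u\in\mathbb R^k:\ \sum|u_i|=k}\ \sup_{w\in\mathcal W}\Big|\sum_{i=1}^k u_iw(x_i)\Big|,\qquad
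D(n)=\sup_{k\le n}\ \sup_{x_1,\dots,x_k}D(x_1,\dots,x_k). \tag{3}
$$

Note that $D(n)\ge D(1)=1$. Restricting the weights to $u_i=\pm1$ gives the usual combinatorial discrepancy $\mathrm{disc}(n)\ge D(n)$. Our main result is that, with an absolute constant $C$,

$$
\frac{D(n)}{32\,n}\ \le\ KS^*_{\mathcal W}\ \le\ C\,\frac{D(n)\log^5 n}{n}. \tag{4}
$$

The logarithm can be removed, with a constant depending on the class, when $D(n)\asymp n^\kappa$ for some $0<\kappa<1$. For the joint distribution function we obtain

$$
c_d\,\frac{(\log n)^{d-1}}{n}\ \le\ KS^*\ \le\ C_d\,\frac{(\log n)^{d+5/2}}{n}. \tag{5}
$$

Thus the dimension affects only the power of the logarithm, although no density, moment or smoothness is assumed. The upper bounds are achieved by a hot deck. They also hold, as bounds on design bias, for every finite population split at random into A and B.

Three lines of work are close to ours. Balanced imputation [5], [9] imposes finitely many linear constraints on the imputed file. Multiaccuracy and outcome indistinguishability [10], [11] impose constraints over a whole class of domains. There the error is controlled for the realized sample, and so cannot in general be smaller than order $n^{-1/2}$. For $d\ge2$ we know of no earlier assumption-free bound on $KS$ below that order. Finally, in imitation learning, rates near $1/n$ are known in expectation for finite state spaces [19], which correspond to a categorical $X$. They are also known for general covariates when the observed response maximizes one of the test functions [12], [7]. Here $X$ may be continuous and the response is arbitrary.

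Section 2 describes the procedures. Section 3 proves the general upper and lower bounds. Section 4 evaluates them for particular classes and compares them with the noise of the classical methods. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts.

## 2 Nonparametric imputation procedures

### 2.1 Distance and kNN random hot deck

A hot deck sets $\tilde z_a=z_{b(a)}$ for some donor $b(a)\in B$. Distance hot deck takes the donor nearest to $x_a$, and kNN random hot deck draws one of the $k$ nearest. In both, the conditional law of $b(a)$ given the data depends only on the $X$ values in the two files. We call any hot deck with this property *$X$-based*.

### 2.2 Regression plus random residual

An estimate $\hat\mu$ of $\mu(x)=E[Z\mid X=x]$ is computed from B. The imputed value is $\hat\mu(x_a)+z_b-\hat\mu(x_b)$, with $b$ drawn uniformly from B. The kNN and local linear versions are studied in [6].

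### 2.3 Sequentially balanced hot deck

The new procedure begins by hiding the $Z$ values of the donors and imputing them together with the recipients. It then uncovers the donors in random batches. Each batch gives an unbiased estimate of the error of the current imputation. The units still hidden are imputed again so as to remove one eighth of that estimated error.

We also allow $Z\in\mathbb R^q$, reading $z\le t$ coordinatewise. Unless stated otherwise, $q=1$. Let $\mathcal F$ be the class of functions $f(x,z)=w(x)I(z\le t)$ with $w\in\mathcal W$. Write $M_Tg$ for the mean of $g(i)$ over a set $T$ of units. The batch sizes are

$$
m_j=\big\lfloor (n/11)(9/10)^{J-j}\big\rfloor,\qquad j=1,\dots,J,
$$

where $J$ is the largest integer for which $m_1\ge1$.

1. Draw at random disjoint subsets $B_0,B_1,\dots,B_J$ of B, of sizes $1,m_1,\dots,m_J$. Put $U_j=(A\cup B)\setminus(B_0\cup\dots\cup B_j)$. Let $S_j$ be the set of $Z$ values in $B_0\cup\dots\cup B_j$. If $q>1$, let $S_j$ be the product of the $q$ sets of coordinate values in those batches.

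2. At stage $j$, each unit $i\in U_j$ carries a probability vector $p_i^j$ on $S_j$. As $S_0$ is a single point, $p^0$ is determined. For a function $f(x,z)$ write
$$
f(i)=f(x_i,z_i),\qquad f^j(i)=\sum_{z\in S_j}p^j_i(z)f(x_i,z).
$$

3. For $j=1,\dots,J$, compute the target
$$
\tau_j(f)=M_{U_j}f^{j-1}+\tfrac18\,M_{B_j}(f-f^{j-1}), \tag{6}
$$
and choose $p^j=(p_i^j)_{i\in U_j}$ to minimize
$$
\sup_{f\in\mathcal F}\big|M_{U_j}f^j-\tau_j(f)\big|. \tag{7}
$$
Take the minimizer of least Euclidean norm, and denote the minimum by $\rho_j$.

4. Draw $\tilde z_a$ from $p_a^J$, independently for $a\in A$.

For $q=1$ every imputed value is a donor's value. For $q>1$ this is true of each coordinate. For orthants, (7) is a linear program whose size is polynomial in $n_A+n$ when $d$ and $q$ are fixed.

The target (6) is a damped difference estimator [20], and correcting an error repeatedly on fresh batches recalls the golfing scheme of [8]. The difficulty is that a difference estimator is a signed measure, which need not correspond to any imputed file. We shall show that, because of the damping, the target lies very close to the set of attainable values.

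The following facts follow by summing geometric series:

$$
|U_j|\ge n/11\ge m_j,\qquad 1+\sum_{i<j}m_i\le19m_j,\qquad (7/8)^J\le\frac{11}n,\qquad \sum_{j=1}^J\frac{(7/8)^{J-j}}{m_j^{\,b}}\le\frac{C}{n^b}\quad(b=\tfrac12,1). \tag{8}
$$

## 3 Evaluation of the matching noise for the sequentially balanced hot deck

**Proposition 1** *For every $P$, every $n_A\ge1$ and every $n\ge11$, the sequentially balanced hot deck satisfies $KS_{\mathcal W}\le b_n$, where $b_n$ may be chosen as follows.*

*(i) If $q=1$, then $b_n=C\,D(n)\log^5n/n$.*

*(ii) If $q=1$ and $D(k)\le\Lambda k^\kappa$ for all $k\geq 1$, where $0<\kappa<1$, then $b_n=C_\kappa\Lambda\,n^{\kappa-1}$.*

*(iii) If $\mathcal W$ is the class of orthants and $q\ge1$, then $b_n=C_{d,q}(\log n)^{d+q+3/2}/n$.*

The proof occupies Sections 3.1–3.4.

### 3.1 The error recursion

Relabel the $n_A+n$ records by a uniform random permutation, and condition on the relabelled list of pairs $(x_i,z_i)$, including the unobserved $z_i$. The sets $B_0,\dots,B_J,A$ are then uniformly random disjoint subsets of a fixed finite population. All estimates below are conditional on this population.

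Step 3 does not distinguish recipients from hidden donors. Hence $p^j$ depends on the random subsets only through $B_0,\dots,B_j$. Given $B_0,\dots,B_{j-1}$, the batch $B_j$ is a simple random sample from $U_{j-1}$. Given all the batches, A is a simple random sample from $U_J$.

For $f\in\mathcal F$ put

$$
r_j=f^j-f,\qquad e_j(f)=M_{U_j}r_j,\qquad \hat e(f)=\frac1{n_A}\sum_{a\in A}\{f(x_a,\tilde z_a)-f(x_a,z_a)\}.
$$

By (6) and (7),

$$
e_j(f)=M_{U_j}r_{j-1}-\tfrac18M_{B_j}r_{j-1}+\eta_j(f),\qquad|\eta_j(f)|\le\rho_j.
$$

Since $U_{j-1}$ is the disjoint union of $U_j$ and $B_j$, this can be written as $e_j=\frac78e_{j-1}+\xi_j+\eta_j$, where

$$
\xi_j(f)=-\Big(\frac18+\frac{m_j}{|U_j|}\Big)\big(M_{B_j}-M_{U_{j-1}}\big)r_{j-1}. \tag{9}
$$

With $\xi=\hat e-e_J$ we obtain

$$
\hat e(f)=(7/8)^Je_0(f)+\sum_{j=1}^J(7/8)^{J-j}\{\eta_j(f)+\xi_j(f)\}+\xi(f). \tag{10}
$$

The terms $\xi_j(f)$ and $\xi(f)$ have mean zero, and $|e_0(f)|\le1$. Therefore

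$$
\sup_{f\in\mathcal F}|E\hat e(f)|\le\frac{11}n+\sum_{j=1}^J(7/8)^{J-j}E\rho_j. \tag{11}
$$

After averaging over the population, $E\hat e(f)$ is the difference in (2). It remains to bound $E\rho_j$.

### 3.2 The target is almost attainable

Fix $j$, condition on $B_0,\dots,B_{j-1}$, and write $m=m_j$. Let $\Phi$ be the set of finite combinations $\sum\theta_kf_k$ with $f_k\in\mathcal F$ and $\sum|\theta_k|\le1$. Let $\mathcal G$ consist of the functions

$$
g(i)=\max_{z\in S}\phi(x_i,z)-\phi^{j-1}(i),\qquad i\in U_{j-1}, \tag{12}
$$

where $\phi\in\Phi$ and $S$ is any finite product set containing $S_{j-1}$. This class does not depend on $B_j$. Its members are nonnegative because $p_i^{j-1}$ is supported on $S$. They are at most 1 because $|\phi(x,z)-\phi(x,z')|\le1$.

**Lemma 1** $\ \rho_j\le\frac18\sup_{g\in\mathcal G}\big(M_{B_j}g-8M_{U_j}g\big)$.

**Proof** The supremum in (7) equals $\sup_{\phi\in\Phi}\{\tau_j(\phi)-M_{U_j}\phi^j\}$. The expression in braces is linear in $\phi$ and affine in $p^j$. It involves $\phi$ at finitely many points, and $p^j$ ranges over a product of simplices. By the minimax theorem,

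$$
\rho_j=\sup_{\phi\in\Phi}\{\tau_j(\phi)-M_{U_j}h_\phi\},\qquad h_\phi(i)=\max_{z\in S_j}\phi(x_i,z).
$$

For $i\in B_j$ we have $z_i\in S_j$, so $\phi(i)\le h_\phi(i)$. With $g=h_\phi-\phi^{j-1}\in\mathcal G$, formula (6) gives

$$
\tau_j(\phi)-M_{U_j}h_\phi\le\tfrac18M_{B_j}g-M_{U_j}g.\qquad\square
$$

So we need only that the sample mean of a nonnegative function be at most eight times its mean over the other units, up to a small error. This error can be far smaller than $m^{-1/2}$. The next lemma applies the classical double-sample argument at each dyadic level.

Let $H(\delta)$ be the logarithm of the number of sup-norm balls of radius $\delta$, with arbitrary centres, needed to cover the restriction of $\mathcal G$ to $T$, maximized over sets $T\subseteq U_{j-1}$ of $2m$ units.

**Lemma 2** *For every integer $L\ge0$,*

$$
E\sup_{g\in\mathcal G}\big(M_{B_j}g-8M_{U_j}g\big)\le2^{-L}+\frac3m\sum_{l=1}^L2^{-l}H(2^{-l-2}). \tag{13}
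$$

**Proof** Draw a simple random sample $B'$ of size $m$ from $U_j$, which is possible by (8). By Jensen's inequality, replacing $M_{U_j}$ by $M_{B'}$ does not decrease the left side. Condition on $T=B_j\cup B'$. The split of $T$ can be generated by pairing its units at random and tossing a fair coin in each pair. Condition on the pairing too.

For $R\subseteq T$ let $Y_R=|R\cap B_j|-2|R\cap B'|$. A pair with no unit in $R$ contributes $0$, and a pair with both units in $R$ contributes $-1$. Any other pair contributes $1$ or $-2$ with equal probabilities. Since $(e^{1/3}+e^{-2/3})/2<1$, we have $Ee^{Y_R/3}\le1$. Hence, for any fixed family $\mathcal R$ of subsets of $T$,

$$
E\max_{R\in\mathcal R}Y_R\le3\log|\mathcal R|. \tag{14}
$$

For $\gamma=2^{-l}$, take a minimal $\gamma/4$-cover of $\mathcal G$ on $T$. Let $\mathcal R_l$ consist of the sets $\{g'>3\gamma/4\}$, where $g'$ is a centre. For each $g\in\mathcal G$, some $R\in\mathcal R_l$ satisfies $\{g>\gamma\}\subseteq R\subseteq\{g>\gamma/2\}$ on $T$. Thus

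$$
\#\{i\in B_j:g(i)>\gamma\}\le2\,\#\{i\in B':g(i)>\gamma/2\}+\max_{R\in\mathcal R_l}Y_R.
$$

For $0\le y\le1$,

$$
y\le2^{-L}+\sum_{l=1}^L2^{-l}I(y>2^{-l}),\qquad\sum_{l=1}^L2^{-l}I(y>2^{-l-1})\le4y.
$$

Consequently every $g\in\mathcal G$ satisfies

$$
M_{B_j}g-8M_{B'}g\le2^{-L}+\frac1m\sum_{l=1}^L2^{-l}\max_{R\in\mathcal R_l}Y_R.
$$

Now apply (14). $\square$

### 3.3 Covering numbers

Fix a set $T$ of $N=2m\le n$ units. Let $K\subseteq[-1,1]^T$ be the convex hull of the vectors $\pm(w(x_i))_{i\in T}$, $w\in\mathcal W$. Let $H_K(\gamma)$ be the logarithm of its sup-norm covering number at radius $\gamma$. In case (ii) put $\gamma_*=\Lambda N^{\kappa-1}$.

**Lemma 3** *For all $\gamma>0$, $H_K(\gamma)\le Q\gamma^{-\beta}$. In case (i), $\beta=1$ and $Q=CD(n)\log^2n$. In case (ii), $\beta=1+\kappa$ and $Q=C_\kappa m\gamma_*^\beta$.*

**Proof** We first recall an argument of [4]. Let $\mathcal C\subseteq\{+1,-1,*\}^T$ be a nonempty family of partial sign vectors. It *shatters* a set of coordinates if it realizes every pattern of signs on that set. Suppose the largest shattered set has size $v$. We claim that there is a family of full sign vectors, of log-cardinality at most $2v\log^2(eN/v)$, such that each member of $\mathcal C$ agrees with one of them outside its entries $*$. For $v=0$ one vector suffices, and the bound is read as zero.

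Let $\mathrm{sh}(\mathcal C)$ count the shattered sets. Let $\mathcal C_i^\pm$ be the subfamily with sign $\pm1$ at coordinate $i$. If both subfamilies shatter $R$, then $i\notin R$ and $\mathcal C$ shatters $R\cup\{i\}$. Neither subfamily shatters a set containing $i$. Hence

$$
\mathrm{sh}(\mathcal C_i^+)+\mathrm{sh}(\mathcal C_i^-)\le\mathrm{sh}(\mathcal C).
$$

Scan the coordinates of a given member of $\mathcal C$, keeping a current family that starts as $\mathcal C$. At each coordinate, guess the sign whose subfamily shatters more sets, with a fixed rule for ties. If the member has the opposite sign, correct the guess and pass to the subfamily with the correct sign. Each correction at least halves $\mathrm{sh}$, so the number of corrections is at most

$$
v'=\log_2\sum_{i\le v}\binom Ni,\qquad v\le v'\le\min\{N,\ v\log_2(eN/v)\}.
$$

The resulting full vector is determined by the positions of the corrections. There are at most $(eN/v')^{v'}$ possibilities, which proves the claim.

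Now take a ball with centre $c$ and radius $\gamma$ that meets $K$. To each $\psi\in K$ in the ball assign the partial vector with entry $\operatorname{sign}(\psi_i-c_i)$ if $|\psi_i-c_i|>\gamma/3$, and $*$ otherwise. If a full vector $\sigma$ agrees with it, then $\|\psi-c-\gamma\sigma/3\|_\infty\le2\gamma/3$. So the part of $K$ in the ball is covered by $\exp\{2v\log^2(eN/v)\}$ balls of radius $2\gamma/3$.

To bound $v$, take a shattered set of size $v\geq 1$ and any signs $\sigma$ on it. Choose $\psi,\psi'$ realizing $\sigma$ and $-\sigma$. Then $(\psi-\psi')/2\in K$, and $\sigma_i(\psi_i-\psi'_i)/2>\gamma/3$ on that set. Taking $\sigma_i$ to be the sign of $u_i$ in (3) gives

$$
v\gamma/3\le D(v).
$$

In case (i) it follows that $2v\log^2(eN/v)\le CD(n)\log^2n/\gamma$. In case (ii) it follows that $(v/N)^{1-\kappa}\le3\gamma_*/\gamma$, and so

$$
2v\log^2(eN/v)\le C_\kappa N(v/N)^{1-\kappa^2}\le C_\kappa N(3\gamma_*/\gamma)^{1+\kappa}.
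$$

In both cases $H_K(2\gamma/3)\le H_K(\gamma)+(Q/3)\gamma^{-\beta}$, with $Q$ as stated. Start from $H_K(1)=0$ and sum the geometric series. $\square$

**Lemma 4** *Let $\delta=2^{-r}$, where $r\geq1$ is an integer. In cases (i), (ii) and (iii) respectively,*

$$
H(4\delta)\le\frac{C\log(em)}\delta+\frac{Q(r+1)^2}{\delta},\qquad
H(4\delta)\le\frac{C\log(em)}\delta+\frac{C_\kappa Q}{\delta^\beta},\qquad
H(4\delta)\le\frac{C_{d,q}}\delta\Big(\log\frac{em}\delta\Big)^{d+q+1/2}.
$$

**Proof** If $|\phi-\bar\phi|\le2\delta$ at all $(x_i,z)$ with $i\in T$, then replacing $\phi$ by $\bar\phi$ in (12) changes $g$ by at most $4\delta$ on $T$. We construct such a $\bar\phi$ and count the resulting functions $\bar g$. The vectors $p_i^{j-1}$ are fixed, and by (8) each coordinate takes at most $19m$ values in $S_{j-1}$.

*Cases (i) and (ii).* Write $\phi(x,z)=\sum_k\theta_kw_k(x)I(z\le t_k)$ with $t_1\ge t_2\ge\cdots$. Place consecutive intervals of lengths $|\theta_1|,|\theta_2|,\dots$ in $[0,1]$, starting from 0. Put $\psi_y=\operatorname{sign}(\theta_k)w_k$ for $y$ in the $k$th interval, and $\psi_y=0$ elsewhere. Then

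$$
\phi(x,z)=\int_0^{s(z)}\psi_y(x)\,dy,\qquad s(z)=\sum_{k:\,t_k\ge z}|\theta_k|.
$$

Round $s(z)$ down to a multiple $\bar s(z)$ of $\delta$, at a cost of at most $\delta$. The interval $[0,\bar s(z))$ is a disjoint union of dyadic intervals, with at most one of each length $2^{-l}$, $0\le l\le r$.

The integral of $\psi_y$ over an interval of length $2^{-l}$, restricted to $T$, belongs to $2^{-l}K$. Choose $\delta_l>0$ with $\sum_l\delta_l\le\delta$. For each of the $2^l$ dyadic intervals of that length, approximate the integral within $\delta_l$ by a centre of a fixed cover of $2^{-l}K$. Adding the relevant approximations defines $\bar\phi$, with $|\phi-\bar\phi|\le2\delta$.

The function $\bar g$ is determined by three things: the chosen centres, the restriction of $\bar s$ to $S_{j-1}$, and the set $\bar s(S)$. Since $\bar s$ is monotone, there are at most $(19m+1)^{1/\delta}$ such restrictions. There are at most $2^{1+1/\delta}$ such sets. By Lemma 3,

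$$
H(4\delta)\le\frac{C\log(em)}\delta+\sum_{l=0}^r2^l\,Q\,(2^l\delta_l)^{-\beta}.
$$

Take $\delta_l=\delta/(r+1)$ in case (i), and $\delta_l=\delta/\{2(l+1)^2\}$ in case (ii).

*Case (iii).* With $y=(x,z)$, we have

$$
\phi(y)=\lambda_+\nu_+\{t:t\ge y\}-\lambda_-\nu_-\{t:t\ge y\},
$$

where $\lambda_\pm\ge0$, $\lambda_++\lambda_-\le1$, and $\nu_\pm$ are probability measures on $[-\infty,\infty]^{d+q}$.

We use Theorem 1 of [2]. For every probability measure on $[0,1]^{d+q}$ and every $k\ge2$, it provides $k$ points whose empirical measure is within $C_{d,q}(\log k)^{d+q-1/2}/k$ of that measure on all boxes anchored at the origin. Apply it to $\nu_\pm$, after a decreasing transformation of each coordinate, with

$$
k=\big\lceil C_{d,q}\,\delta^{-1}\{\log(e/\delta)\}^{d+q-1/2}\big\rceil
$$

large enough to make the error at most $\delta$. Also round $\lambda_\pm$ down to multiples of $\delta/2$. This gives a function $\bar\phi$ built from $2k$ corners, with $|\phi-\bar\phi|\le2\delta$ everywhere.

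Because $S$ is a product set, $\bar g$ is determined by the following data.

- The two rounded coefficients.
- For each corner and each coordinate, its position among the at most $19m$ values of that coordinate in $\{x_i:i\in T\}$ or in $S_{j-1}$.
- For each coordinate of $Z$, the sets of corners lying at or above the values that this coordinate takes in $S$. These sets form a chain, so there are at most $(2k)!\,2^{2k+1}$ possibilities.

Hence $H(4\delta)\le C_{d,q}k\log(km)$, which is the stated bound. $\square$

### 3.4 Proof of Proposition 1

Insert Lemma 4 into (13), with $\delta=2^{-l-4}$, and use Lemma 1. In cases (i) and (iii) take $L=\lceil\log_2m\rceil$. This gives, respectively,

$$
E\rho_j\le\frac{CD(n)\log^5n}{m_j},\qquad E\rho_j\le\frac{C_{d,q}(\log n)^{d+q+3/2}}{m_j}.
$$

In case (ii) let $L$ be the least nonnegative integer with $2^{-L}\le\gamma_*$. Since $\Lambda\ge1$, we have $L\le C\log(em)$. Since $\beta>1$,

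$$
E\rho_j\le\gamma_*+\frac{C\log^2(em)}m+C_\kappa\gamma_*^\beta\sum_{l=1}^L2^{l(\beta-1)}\le C_\kappa\Lambda m^{\kappa-1}\le\frac{C_\kappa\Lambda n^\kappa}{m_j}.
$$

In each case, (8) shows that the right side of (11) is at most $b_n$. $\square$

### 3.5 Accuracy of a single completed file

The small noise is not obtained at the price of a large variability. The next result compares the imputed and the true values in A, as the simulation criterion of [6] does for the marginal distribution.

**Proposition 2** *In the setting of Proposition 1, for each $f(x,z)=w(x)I(z\le t)$ in $\mathcal F$,*

$$
E|\hat e(f)|\le b_n+C\sqrt{E[w(X)^2]}\,\big(n_A^{-1/2}+n^{-1/2}\big).
$$

*If $\mathcal F$ is a class of indicators of Vapnik–Chervonenkis (VC) dimension $V$, as it is for orthants, then*

$$
E\sup_{f\in\mathcal F}|\hat e(f)|\le b_n+C\sqrt V\,\big(n_A^{-1/2}+n^{-1/2}\big).
$$

**Proof** In (10), the terms containing $e_0$ and $\eta_j$ contribute at most $b_n$, even after taking the supremum over $f$. We have $|r_{j-1}(i)|\le w(x_i)$, and $U_{j-1}$ is a simple random sample of the population. The variance formula for simple random sampling and (9) give

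$$
E\xi_j(f)^2\le(9/8)^2E[w(X)^2]/m_j.
$$

The term $\xi(f)$ is the sum of the sampling error $(M_A-M_{U_J})r_J$ and the error from the independent draws in step 4. These are uncorrelated, so $E\xi(f)^2\le2E[w(X)^2]/n_A$. The first bound follows from (8).

For the second, recall that for $m$ independent observations the expected supremum of the centred empirical mean over a VC class is at most $C\sqrt{V/m}$. Hoeffding's comparison extends this to sampling without replacement (see [21] for both facts). By Jensen's inequality it also applies to the functions $f^{j}$, because $f^{j}(i)=Ef(x_i,\zeta_i)$ with $\zeta_i$ drawn from $p_i^{j}$. Apply these bounds to each $\xi_j$ and to the two parts of $\xi$, and use (8). $\square$

### 3.6 A lower bound for all procedures

**Proposition 3** *Every imputation procedure satisfies $\sup_PKS_{\mathcal W}\ge D(n)/(32n)$, whatever the value of $n_A$.*

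**Proof** Take $k\le n$ points with $D(x_1,\dots,x_k)=k\gamma>0$. They are distinct, and $\gamma\le1$. Let $K\subseteq\mathbb R^k$ be the closed convex hull of the vectors $\pm(w(x_i))_{i\le k}$. For each $\sigma\in\{-1,1\}^k$, the minimax theorem gives

$$
\max_{\psi\in K}\min_i\sigma_i\psi_i=\min_{\pi_i\ge0,\ \sum\pi_i=1}\ \max_{\psi\in K}\sum_i\pi_i\sigma_i\psi_i\ge\gamma.
$$

Let $\psi^\sigma$ attain the maximum, and regard it as a function on the $k$ points.

Let $X$ have mass $1/n$ at each of $x_2,\dots,x_k$ and the remaining mass at $x_1$. At $x_i$, put $Z=0$ if $\sigma_i=1$ and $Z=1$ otherwise. For this distribution,

$$
KS_{\mathcal W}\ge E\big[\psi^\sigma(X)\{I(Z\le0)-I(\widetilde Z\le0)\}\big]\ge\gamma\Pr\{I(Z\le0)\ne I(\widetilde Z\le0)\}.
$$

Now choose $\sigma$ uniformly at random. With probability $(k-1)n^{-1}(1-1/n)^n\ge(k-1)/(4n)$, the recipient lies at some $x_i$, $i\ge2$, where there is no donor. On this event $\sigma_i$ is independent of the data, so the two indicators differ with conditional probability $1/2$. Thus

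$$
\sup_PKS_{\mathcal W}\ge\frac{(k-1)\gamma}{8n}\ge\frac{D(x_1,\dots,x_k)-1}{8n}.
$$

Also, by assumption there are two points at which some $w$ equals 1 and 0. For them $\gamma\ge1/3$, because $|u_1|+|u_2|\le2|u_1|+|u_1+u_2|$. Hence $8n\sup_PKS_{\mathcal W}\ge\max\{D(n)-1,1/3\}\ge D(n)/4$. $\square$

Propositions 1 and 3 prove (4).

## 4 A comparison study

We now evaluate the bounds for four kinds of classes, and then compare the procedures of Section 2. The comparison is analytic and concerns the worst case over $P$.

For $\alpha>0$, the *Hölder class* consists of the functions $w:[0,1]^d\to[0,1]$ whose partial derivatives of order less than $\alpha$ are bounded by 1, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant 1.

**Proposition 4** *Let $Z$ be real.*

*(a) For orthants, (5) holds.*

*(b) For the closed half-spaces of $\mathbb R^d$, $d\ge2$, together with $\mathbb R^d$ itself, $KS^*_{\mathcal W}\asymp n^{-1/2-1/(2d)}$.*

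*(c) For the Hölder class with $0<\alpha<d$, $KS^*_{\mathcal W}\asymp n^{-\alpha/d}$.*

*(d) For indicators of a class of sets of VC dimension at most $V$, where $V\ge2$, we have $KS^*_{\mathcal W}\le C_Vn^{-1/2-1/(2V)}$ and*

$$
\frac{c_V\,\mathrm{disc}(n)}{n\log^{3/2}n}\le KS^*_{\mathcal W}\le\frac{C\,\mathrm{disc}(n)\log^5n}n.
$$

*The constants in (b) and (c) depend only on $d$ and $\alpha$. All upper bounds are attained by the sequentially balanced hot deck.*

Known lower bounds for discrepancy must be adapted to the real weights in (3). We use the following lemma.

**Lemma 5** *If $k\le n$, $w_1,\dots,w_k\in\mathcal W$ and $x_1,\dots,x_k\in\mathcal X$, then $D(n)\ge|\det(w_l(x_i))|^{1/k}/360$.*

**Proof** Assume the determinant is nonzero. Let $K$ be as in the proof of Proposition 3, and let $K_R$ be its projection on a nonempty set $R$ of coordinates. Let $\Delta$ be the maximum of $|R|\operatorname{vol}(K_R)^{1/|R|}$, attained at a set $R$ of size $s$. Since $K$ contains a cross-polytope of volume $2^k|\det|/k!$, we have $\Delta\ge|\det|^{1/k}$.

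By Theorem 1.1 of [22], if a convex set $K'$ has $\operatorname{vol}(K'/6)\ge1$, then some coordinate projection of $K'$ contains at least $\operatorname{vol}(K'/6)$ unit cells of the integer lattice. Apply this to $K'=K_R/t$ with $t=\Delta/(60s)$. Some $K_{R'}$, with $|R'|=v\ge1$, then contains $10^s$ non-overlapping cubes of side $t$.

By maximality, $\Delta\ge vt\,10^{s/v}$. That is, $10^{s/v}\le60s/v$, which forces $v\ge s/3$. By symmetry and convexity, $K_{R'}$ contains $[-t/2,t/2]^{R'}$. Hence $D(n)\ge vt/2\ge\Delta/360$. $\square$

**Proof of Proposition 4** By Propositions 1 and 3, it suffices to estimate $D(n)$. Put $\ell=\lfloor n^{1/d}\rfloor$ and $N=\ell^d$.

(a) The upper bound is Proposition 1(iii). For the lower bound we follow the spectral approach of [16]. The matrix of orthants on the grid $\{1,\dots,\ell\}^d$ is the $d$th Kronecker power of the $\ell\times\ell$ triangular matrix of ones. The latter has singular values

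$$
\Big(2\sin\frac{(2i-1)\pi}{4\ell+2}\Big)^{-1}\ge\frac\ell{\pi i},\qquad i=1,\dots,\ell.
$$

Let $k$ be the number of tuples of positive integers with $i_1\cdots i_d\le\ell$, so that $k\ge c_d\,\ell(\log\ell)^{d-1}$. The Kronecker power has at least $k$ singular values no smaller than $\lambda=N/(\pi^d\ell)$. By the Cauchy–Binet formula, the squares of its $k\times k$ minors sum to at least $\lambda^{2k}$. There are $\binom Nk^2$ such minors, so one of them satisfies

$$
|\det|^{1/k}\ge\frac{k\lambda}{eN}\ge c_d(\log\ell)^{d-1}.
$$

Lemma 5 and $D(n)\ge1$ give $D(n)\ge c_d(\log n)^{d-1}$.

(b) By [14], $\mathrm{disc}(k)\le C_dk^{1/2-1/(2d)}$, so Proposition 1(ii) applies. The matching discrepancy bound is due to Alexander [3]; we give a short proof for real weights.

Put weights $u_x$ with $\sum|u_x|=N$ on the same grid, and let $\lambda$ be the supremum in (3). For a unit vector $\omega$, the function $G(t)=\sum_xu_xI(\omega\cdot x\le t)$ satisfies $|G|\le\lambda$. Let $\hat u(y)=\sum_xu_xe^{-\mathrm iy\cdot x}$ and $t_0=2\ell\sqrt d$. Integration by parts gives

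$$
\hat u(r\omega)=e^{-\mathrm irt_0}G(t_0)+\mathrm ir\int_{-t_0}^{t_0}e^{-\mathrm irt}G(t)\,dt.
$$

By Plancherel's theorem, $\int_0^{\pi\sqrt d}|\hat u(r\omega)|^2dr\le C_d\ell\lambda^2$. Using polar coordinates,

$$
N\le\sum_xu_x^2=(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\hat u(y)|^2dy\le C_d\ell\lambda^2.
$$

Thus $D(n)\ge c_dn^{1/2-1/(2d)}$.

(c) Let $r$ exceed by one the dimension of the space of polynomials of degree less than $\alpha$. Among any $k\ge r$ points of $[0,1]^d$, some $r$ lie in a cube of side $C_{d,\alpha}k^{-1/d}$. Choose weights supported on these points that annihilate all such polynomials and satisfy $\sum|u_i|=k$. Taylor's formula gives $D(x_1,\dots,x_k)\le C_{d,\alpha}k^{1-\alpha/d}$. For $k<r$ this bound is trivial. So Proposition 1(ii) applies.

Conversely, take a regular grid of $N$ points in $[0,1]^d$ and any weights $u_i$. Choose smooth bumps $\varphi_i$ of width of order $1/\ell$, with disjoint supports and $\varphi_i(x_i)=1$. Both functions

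$$
\tfrac12\pm c_{d,\alpha}\ell^{-\alpha}\sum_i\operatorname{sign}(u_i)\varphi_i
$$

belong to the class. Their difference shows that $D(n)\ge c_{d,\alpha}n^{1-\alpha/d}$.

(d) The class has at most $(k+1)^V$ traces on $k$ points. For such systems, [14] gives $\mathrm{disc}(k)\le C_Vk^{1/2-1/(2V)}$. Both upper bounds now follow from Proposition 1. By [15], a system of $h$ sets on at most $n$ points has discrepancy at most $C\log(hn)\sqrt{\log n}$ times the maximum of $|\det|^{1/k}$ over all $k$ and all $k\times k$ submatrices of its incidence matrix. Lemma 5 therefore gives $\mathrm{disc}(n)\le C_VD(n)\log^{3/2}n$. $\square$

Part (c) has a direct meaning when A also contains a real variable $Y$ that is conditionally independent of $Z$ given $X$. Put $w_y(x)=\Pr(Y\le y\mid X=x)$. Since the procedure does not use $Y$,

$$
\Pr(Y\le y,\widetilde Z\le t)-\Pr(Y\le y,Z\le t)=E[w_y(X)I(\widetilde Z\le t)]-E[w_y(X)I(Z\le t)].
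$$

If every $w_y$ lies in the Hölder class with $\alpha<d$, the joint distribution function of $(Y,Z)$ is therefore reproduced with noise $O(n^{-\alpha/d})$. Nothing is required of the law of $X$ or of the law of $Z$ given $X$.

We turn to the classical procedures.

**Proposition 5** *Consider the KS distance between joint distribution functions.*

*(a) Every $X$-based hot deck has $\sup_PKS\ge n^{-1/d}/(24d)$.*

*(b) If $q=d$, the same bound holds for every procedure that copies the whole vector $Z$ from a single donor.*

*(c) There is a distribution with $d=1$ and constant conditional mean and variance for which regression plus a random residual has $KS$ bounded away from zero, even when $\hat\mu=\mu$.*

**Proof** (a) Let $X$ be uniform on $[0,1]^d$, and let $X'$ be the covariate of the selected donor. With probability at least $1/2$, no donor lies within sup-norm distance $(2n)^{-1/d}/2$ of $X$. Hence some coordinate $c$ satisfies $E|X^{(c)}-X'^{(c)}|\ge n^{-1/d}/(8d)$. The law of $(X,X')$ does not depend on how $Z$ is defined, so we may take $Z=X^{(c)}$. Then

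$$
E|X^{(c)}-\widetilde Z|=\int_0^1\big\{t+\Pr(\widetilde Z\le t)-2\Pr(X^{(c)}\le t,\widetilde Z\le t)\big\}\,dt\le3\,KS,
$$

because both probabilities are within $KS$ of $t$.

(b) Take $Z=X$ uniform on the cube. Then $\widetilde Z=X'$, and the same argument applies to one coordinate.

(c) Let $X$ be uniform on $[0,1]$. Let $Z$ have distribution function $G_1$ when $X\le1/2$ and $G_2$ otherwise, where $G_1\ne G_2$ are continuous with mean 0 and variance 1. With $\hat\mu=\mu=0$, the imputed value is independent of $X$ and has distribution function $(G_1+G_2)/2$. The orthant $\{x\le1/2\}$ gives $KS\ge\sup_t|G_1(t)-G_2(t)|/4$ for every $n$. $\square$

Part (b) explains why a vector $Z$ is assembled from several donors in Section 2.3. Part (c) shows that the consistency of residual imputation in [6] should be read as assuming errors independent of $X$, since constant variance is not enough.

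Our results have several limits. The logarithmic gaps in (4) and (5) remain open. The constants are not optimized, the linear programs grow quickly with $d$, and we make no claim about performance in small samples. The bounds concern the domains in a class fixed in advance, and not the conditional law at each point. This last restriction cannot be removed. For finite unions of intervals $D(n)\ge n/2$, so Proposition 3 shows that every procedure has

$$
\sup_P\,E\sup_t\big|\Pr(\widetilde Z\le t\mid X)-\Pr(Z\le t\mid X)\big|\ge1/64.
$$

In conclusion, in any fixed dimension a hot deck can reproduce the joint distribution function with matching noise of order $1/n$ up to logarithms, without any model. For $d\ge2$ this is possible only if the donors' $Z$ values are used in choosing the donors. For a general class of domains, the attainable noise is determined, up to logarithms, by the discrepancy (3).
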